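# Distribution-Free Shrinkage of Two-Way Effects under Limited Mobility: A Cut Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the shrinkage rules for two-way effects that can be tuned optimally when errors are independent and centered, with unknown distributions that differ across observations. In any connected matched data set, the relative risk of an arbitrary nonlinear rule has an unbiased estimate if and only if the rule has no expected interaction across a minimal cut of the graph. One leave-out formula supplies the estimate whenever it exists. For large samples we assume bounded effects, error moments and effective resistances, and a spectral gap of larger order than the inverse number of units. We consider stable rules of bounded interaction order. Minimizing the risk estimate then attains the oracle loss over growing linear combinations of any countable family that satisfies an averaged cut condition. No larger linear class of such rules can be matched by any estimator. In particular, all such rules of order $k$ can be learned exactly when a vanishing share of units can be cut off by deleting $k$ observations.

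JEL CLASSIFICATION: C13, C14, C23, C55

KEY WORDS: Compound Loss, Edge Connectivity, Empirical Bayes Methods, Heteroskedasticity, Leave-Out Estimation, Limited Mobility, Unbiased Risk Estimation.

## 1 Introduction

Estimates of worker and firm effects (Abowd, Kramarz, and Margolis, 1999), or of student and teacher effects, rest on few observations per unit and often on few movers. Least squares (LS) is therefore noisy (Jochmans and Weidner, 2019), and shrinkage is attractive. Cheng, Ho, and Schorfheide (2025), henceforth CHS, show that a four-parameter class of linear shrinkage estimators can be tuned optimally by an unbiased risk estimate (URE), even on weakly connected graphs. Their errors need not be Gaussian, but they are identically distributed. CHS leave open both heteroskedasticity and a nonparametric treatment of effects under sorting.

With a handful of observations per unit, no central limit theorem supplies a likelihood. This paper therefore assumes independent, mean-zero errors and leaves the shape of each error distribution unrestricted. We ask how much of the empirical Bayes (EB) program survives. The answer is determined by the cuts of the mobility graph.

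The first contribution is an exact finite-sample characterization (Theorem 3.1). The risk of a rule, measured relative to the zero estimator, can be estimated without bias if and only if its expected interaction across every minimal cut vanishes. The graph only needs to be connected, and the rule can be discontinuous and depend on all the data. We give one explicit URE that is unbiased whenever any statistic is.

The second and main contribution shows that the same condition decides what can be learned in large samples. We assume bounded effects and error moments, and connectivity conditions weaker than those of CHS. We study *regular* rules, which have bounded interaction order and satisfy two stability bounds. Minimizing the URE attains the oracle loss over growing linear combinations of any countable family of regular rules that satisfy the cut condition on average (Theorem 4.2). This holds uniformly over sorting patterns and error distributions. Conversely, if a regular rule $f$ violates the condition, then no estimator can match the better of $g$ and $g+tf$, for some constant $t$ and some rule $g$ that satisfies it (Theorem 4.3). Allowing bias, or going outside the class, does not help.

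Third, we draw three consequences under these assumptions.

- Regular rules with $k$-way interactions can all be learned exactly when a vanishing share of teachers can be cut off by deleting $k$ observations.
- One estimator matches the best sum of nonparametric functions of any fixed number of bounded-size neighborhoods that do not cut a teacher off and have limited overlap. It needs no prior, matching model or likelihood.
- With bounded degrees and a logarithmically stronger gap condition, the CHS oracle is attainable under unknown heteroskedasticity exactly when a vanishing share of teachers can be cut off by one observation.

EB methods originate with Robbins (1956), and tuning by a URE with Stein (1981); see also Xie, Kou, and Brown (2012). He and Robin (2026) study ridge estimators of two-way effects. Han and Zhang (2026) and Barnhard (2026) treat flexible shrinkage of correlated Gaussian estimates. Chen, Deb, and Ignatiadis (2026) justify nonparametric EB under approximate normality. Their regret bounds vanish as the effective number of observations per unit diverges, and they report that this number is about 2.5 in a standard worker-firm data set. Here it may stay bounded.

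The closest distribution-free work is the following. Kline, Saggio, and Sølvsten (2020), henceforth KSS, estimate quadratic forms by leaving out one observation. For linear rules on graphs without bridges, our URE reduces to their correction, whose use CHS suggest. Anatolyev and Sølvsten (2023) leave out three observations for testing. Krutchkoff (1967) and Ignatiadis et al. (2023) regress a held-out replicate on the others, and Batson and Royer (2019) use a similar principle for denoising. Kline (2025) brings this approach to networks by packing edge-disjoint spanning trees. These papers construct particular procedures. We characterize the rules for which a procedure exists.

Several proof devices are borrowed. Degree arguments for unbiased estimation go back to Halmos (1946). The link between cuts and degrees of polynomials is central to Postnikov and Shapiro (2004) and Holtz and Ron (2011). We also use the anchored decomposition of Kuo et al. (2010), a tree bound in the spirit of Penrose (1967), and moment-matching priors as in Lepski, Nemirovski, and Spokoiny (1999).

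Section 2 sets up the model. Section 3 develops the risk estimate, Section 4 gives the asymptotic theory, and Section 5 concludes. All proofs are in the Appendix.

## 2 Two-Way Effects Model with Unknown Error Distributions

There are $r$ students and $c\ge2$ teachers. Observation $e\in\mathcal E$ matches student $i(e)$ with teacher $j(e)$, and
$$y_e=\alpha_{i(e)}+\beta_{j(e)}+u_e .$$
Covariates with known coefficients have been subtracted. The observations are the edges of a bipartite multigraph $\mathcal G$, which is connected and nonrandom.

Put $\theta=(-\alpha',\beta')'$. Then $Y=B\theta+U$, where $B$ is the signed incidence matrix, with rows $b_e'$, and $L=B'B$ is the Laplacian. We normalize $\theta\in\Theta:=\{v:\mathbf 1'v_b=0\}$, where $v_b$ denotes the teacher subvector of $v$. For $x\in\mathbb R^c$ we abbreviate $x'v_b$ to $x'v$.

A *model* $P=(\theta,F)$ consists of $\theta\in\Theta$ and a product law $F=\bigotimes_eF_e$ for $Y$, where $F_e$ has mean $b_e'\theta$. The loss is
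$$l(\hat\beta,\beta)=c^{-1}\|\hat\beta-\beta\|^2 .$$

Let $\hat\theta^{ls}\in\Theta$ be the LS estimator, and write $\hat\beta^{ls}=HY$. Then $HBv=v_b$ on $\Theta$, and $HH'=L_{2,\perp}^\dagger$, where $L_{2,\perp}$ is the Laplacian of the projected teacher graph. Let $\rho$ be the smallest nonzero eigenvalue of $L_{2,\perp}$. Let $R$ be the largest effective resistance between two nodes, that is, the largest variance of $\hat\theta^{ls}_a-\hat\theta^{ls}_{a'}$ under unit error variances. Each coordinate of $\hat\theta^{ls}$ is an average of such contrasts, so its weight vector has squared length at most $R$. Thus
$$\|H\|^2=1/\rho,\qquad \|H\|_F^2\le cR. \tag{2.1}$$

A *cut* always means a minimal set $C$ of edges whose deletion disconnects $\mathcal G$. It leaves two components. Choose the one with fewer teachers, breaking ties arbitrarily, and let $S_C$ be its set of teachers. Let $v^C\in\Theta$ be the indicator of that component minus $|S_C|/c$. Then $Bv^C$ equals $\pm1$ on $C$ and zero elsewhere, and
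$$|S_C|/2\le\|v_b^C\|^2\le|S_C| . \tag{2.2}$$
A cut that isolates only students has $v_b^C=0$. The share of teachers that can be cut off by $k$ observations is
$$s_k:=\frac1c\,\Big|\bigcup_{|C|\le k}S_C\Big| .$$

## 3 Empirical Bayes with a Distribution-Free Risk Estimate

### 3.1 Interactions of a Shrinkage Rule

A *rule* is a measurable map $f:\mathbb R^{\mathcal E}\to\mathbb R^c$. It may depend on the graph and on fixed covariates. Let $Z_ef$ be $f$ evaluated with $y_e$ replaced by zero. For $D\subseteq\mathcal E$ define
$$\Delta_D=\prod_{e\in D}(I-Z_e),\qquad f_D=\Delta_D\prod_{e\notin D}Z_e\,f .$$
The component $f_D$ depends only on $Y_D$, and
$$f=\sum_Df_D,\qquad \Delta_Df=\sum_{A\supseteq D}f_A. \tag{3.1}$$
We call $\Delta_Df$ the *interaction* of $f$ across $D$. The rule has *order* $k$ if $f_D=0$ for $|D|>k$. Equivalently, it is a sum of functions of at most $k$ outcomes each. Linear rules have order one.

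### 3.2 A Leave-Out Risk Estimate

Since $\|\beta\|^2$ does not depend on the rule, comparisons of rules only require the *relative loss*
$$l(f,\beta)-l(0,\beta)=c^{-1}\big(\|f\|^2-2f'\beta\big).$$
Its expectation is the *relative risk*. The only unobserved term is $f'\beta$.

Let $Q=I-BL^\dagger B'$ be the residual projection. For $D\subseteq\mathcal E$, let $T_DY$ be the vector obtained from $Y$ by replacing $Y_D$ with $-Q_{DD}^\dagger Q_{DD^c}Y_{D^c}$, and set $\hat\beta^{-D}=HT_DY$. This is an LS estimate from the observations outside $D$. When these do not identify $\theta$, the formula selects the solution with the smallest fitted values on $D$. Define
$$\Gamma(f)=\sum_Df_D(Y)'\hat\beta^{-D},\qquad \mathrm{URE}(f)=c^{-1}\big(\|f(Y)\|^2-2\Gamma(f)\big). \tag{3.2}$$
Each component of the rule is thus evaluated against an estimate from the outcomes that it does not use. The rule itself is applied to the full sample.

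Suppose $f=x+AY$ and there is no bridge, that is, no cut of size one. Then
$$\Gamma(f)=f'\hat\beta^{ls}-\sum_eA_e'H_e\,\hat\sigma_e^2,$$
where $A_e$ and $H_e$ are columns and $\hat\sigma^2_e=y_e(QY)_e/Q_{ee}$ is the KSS variance estimate.

**Theorem 3.1 (Existence of an Unbiased Risk Estimate).** *Let $\mathcal G$ be connected, let $f$ be any rule, and let $\mathcal P_0$ be the set of models with finitely supported $F$. The following are equivalent.*

*(a) Some statistic is unbiased for the relative risk of $f$ on $\mathcal P_0$.*

*(b) $\mathbb E_P[(\Delta_Cf)'v^C]=0$ for every cut $C$ and every $P\in\mathcal P_0$.*

*(c) $\mathrm{URE}(f)$ is unbiased for the relative risk under every model in which the components $f_D$ are integrable.*

To see why cuts matter, shift $\theta$ by $tv^C$. Only $|C|$ outcomes change their means, and their laws can be made to move linearly in $t$. Every statistic then has an expectation of degree at most $|C|$ in $t$. An interaction across $C$ gives $\mathbb E[f'\beta]$ degree $|C|+1$.

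**Example.** Suppose three observations form a cut around a teacher. A sum of arbitrary functions of pairs of these outcomes has a URE as an estimate of her effect. Their three-way product does not.

### 3.3 Hyperparameter Determination

Given a dictionary of rules $f^1,f^2,\dots$, let
$$\mathcal F_m=\Big\{\sum_{i\le m}\lambda_if^i:\ \sum_{i\le m}|\lambda_i|\le m\Big\}.$$
Let $\hat\beta^{ure}_m$ be the value at $Y$ of a minimizer of the URE over $\mathcal F_m$. Since $\Gamma$ is linear in the rule, this is a convex quadratic program.

## 4 Asymptotic Optimality

We consider sequences of graphs and rules with $c\to\infty$ and suppress the index. Fix $p\in[2,\infty)$. For $M\ge1$, let $\mathcal P(M)$ contain all models with
$$\max_a|\theta_a|\le M,\qquad \max_e\mathbb E|y_e|^p\le M^p .$$
The effects may be related to the graph and to the error laws in any way. We bound each effect, whereas CHS bound only the mean square.

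### 4.1 Convergence of the Risk Estimate

**Assumption 4.1 (Graph Connectivity).** *(i) $R\le\bar R$ for a constant $\bar R$. (ii) $c\rho\to\infty$.*

There is no restriction on degrees, leverages or the number of small eigenvalues. For example, take any diverging number of equally large schools. Let each be a bounded-degree expander, and let a bounded number of movers per school link them along an expander. Then $R$ is bounded and $c\rho$ is of the order of the number of schools.

**Lemma 4.1.** *Suppose, as in CHS, that $c^{1/2}\rho\to\infty$ and that all but a fixed number of eigenvalues of $L$ are bounded away from zero. Then Assumption 4.1 holds.*

**Definition 4.1 (Regular Rule).** *A rule is regular if it has order $k$ for a fixed $k$ and, for every $M$, the stacked vector $\mathbf Df=(\Delta_Df(Y))_{|D|\le k}$ satisfies*
$$\text{(R1)}\ \ \sup_c\sup_{P\in\mathcal P(M)}c^{-1}\mathbb E_P\|\mathbf Df\|^2<\infty,\qquad \text{(R2)}\ \ \sup_{P\in\mathcal P(M)}\big\|\mathbb V_P[\mathbf Df]\big\|=o(c).$$

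The stack includes $f$ itself, at $D=\emptyset$. Condition (R1) bounds the average size of the rule and its interactions. Condition (R2) excludes a common random factor that moves a fixed share of them.

By (2.1), LS is regular under Assumption 4.1. So is every *window rule* $f_j=g_j(Y_{W_j})$, where the $g_j$ are uniformly bounded, $|W_j|\le k$, and no observation belongs to more than $o(c)$ windows. Polynomials of degree $k$ in $\hat\beta^{ls}_j$ with bounded coefficients satisfy (R1) if $p\ge2k$. See Lemma A.7.

**Definition 4.2 (Cut Condition).** *A rule satisfies the cut condition if, for every $M$,*
$$\chi(f,M):=\sup_{P\in\mathcal P(M)}\frac1c\sum_{\text{cuts }C}\big|\mathbb E_P[(\Delta_Cf)'v^C]\big|\to0 .$$

The regular rules that satisfy the cut condition form a linear space, which we denote by $\mathcal C$. The error of the URE as an estimate of the realized relative loss is
$$\mathrm{err}(f,M):=\sup_{P\in\mathcal P(M)}\frac2c\,\mathbb E_P|\Gamma(f)-f'\beta| .$$

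**Theorem 4.1 (Convergence).** *Suppose Assumption 4.1 holds, and $f$ has order $k$ and satisfies (R1). For each $M$ there are constants $K$ and $M'$ such that:*

*(a) $\mathrm{err}(f,M)\le K\big[(c\rho)^{-1/2}+s_k^{1/2}\big]$.*

*(b) If $f$ is regular, then $\mathrm{err}(f,M)\le K\big[(c\rho)^{-1/2}+\chi(f,M')\big]+o(1)$.*

Formula (3.2) can involve on the order of $|\mathcal E|^k$ leave-out regressions, some of them on disconnected graphs. The key step is Lemma A.3, which shows that their successive differences are square summable.

### 4.2 Optimality and Its Limits

**Definition 4.3 (Learnable Class).** *A class of rules $\mathcal F$ is learnable if some estimator $\hat\beta$ satisfies, for every $M$,*
$$\sup_{P\in\mathcal P(M)}\mathbb E_P\Big[l(\hat\beta,\beta)-\inf_{f\in\mathcal F}l(f(Y),\beta)\Big]_+\to0. \tag{4.1}$$

As in CHS, the oracle knows $\beta$ and minimizes the realized loss.

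**Theorem 4.2 (URE Optimality).** *Suppose Assumption 4.1 holds. Let each of $f^1,f^2,\dots$ either belong to $\mathcal C$, or satisfy (R1) and have an order $k$ for which $s_k\to0$. Then there is a sequence $m_c\to\infty$, depending only on the graphs, the dictionary and $p$, such that $\hat\beta^{ure}_{m_c}$ satisfies (4.1) for $\mathcal F=\mathcal F_{m_c}$.*

The converse applies to all estimators.

**Theorem 4.3 (Necessity of the Cut Condition).** *Suppose Assumption 4.1 holds and $f$ is a regular rule of order $k$ that violates the cut condition. There is a constant $M'$ such that:*

*(a) No statistic estimates the relative loss of $f$ with mean absolute error tending to zero uniformly on $\mathcal P(M')$.*

*(b) There are a rule $g\in\mathcal C$ of order $k-1$ and a constant $t$ such that*
$$\limsup_{c\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P(M')}\Big\{\mathbb E_Pl(\hat\beta,\beta)-\min\big[\mathbb E_Pl(g,\beta),\ \mathbb E_Pl(g+tf,\beta)\big]\Big\}>0 .$$

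Hence $\mathcal C$ is maximal. Every finite subset of it is learnable, and every strictly larger linear space of regular rules contains a pair that is not. The proof constructs two mixtures of models with exactly the same distribution of the data. Under the first, $g$ is nearly the Bayes rule. Under the second, adding a multiple of $f$ gives a strict improvement.

**Corollary 4.1 (Mobility and Nonlinearity).** *Under Assumption 4.1, for each $k\ge1$, all finite sets of regular rules of order $k$ are learnable if and only if $s_k\to0$.*

### 4.3 Relation to Other Estimators

**Nonparametric EB.** Fix $k$ and $n$. For each teacher $j$, choose ordered lists $W_{j1},\dots,W_{jn}$ of $k$ observations. They may contain her students' scores, the scores of those students with other teachers, and so on. Suppose no observation belongs to more than $o(c)$ lists, and no list $W_{j\ell}$ contains a cut $C$ with $j\in S_C$. The union of her lists may well contain such a cut.

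**Corollary 4.2.** *Under Assumption 4.1 and these conditions on the lists, there is a dictionary with the following property. Let $P_c\in\mathcal P(M)$ for some $M$, and let $j^*$ be a uniformly drawn teacher. If $(\beta_{j^*},Y_{W_{j^*1}},\dots,Y_{W_{j^*n}})$ converges in distribution to $(\beta^*,X_1,\dots,X_n)$, then*
$$\limsup_c\mathbb E_{P_c}l(\hat\beta^{ure}_{m_c},\beta)\le\inf_{g_1,\dots,g_n}\mathbb E\Big(\beta^*-\sum_{\ell}g_\ell(X_\ell)\Big)^2,$$
*where the infimum is over all square-integrable functions.*

The limit law encodes the distribution of effects, the sorting pattern and the error laws, none of which is modeled. The bound is at most the risk of the average of the posterior means $\mathbb E[\beta^*\mid X_\ell]$, which is the analogue of the benchmark attained by Ignatiadis et al. (2023).

**The CHS class.** Let $\mathcal A$ be the normalized adjacency matrix, so that $\|\mathcal A\|\le1$. For $\lambda=(\mu,\lambda_a,\lambda_b,\phi)$ put
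$$\Lambda=\mathrm{diag}(\lambda_aI_r,\lambda_bI_c),\qquad \Lambda^*=\Lambda^{1/2}(I-\phi\mathcal A)\Lambda^{1/2},\qquad S_\lambda=(L+\Lambda^*)^{-1}L .$$
Let $\mathcal R_b$ extract and demean the teacher subvector, and let $\theta_\mu=(\mu\mathbf 1_r',\mathbf 0')'$. The CHS estimators are
$$\hat\beta(\lambda)=\mathcal R_bS_\lambda(\hat\theta^{ls}-\theta_\mu),\qquad |\mu|\le\bar\mu,\quad\lambda_a,\lambda_b\in(0,\infty),\quad|\phi|\le\bar\phi<1 .$$
Our sign convention only reverses the signs of $\mu$ and $\phi$.

**Corollary 4.3 (Unknown Heteroskedasticity).** *Suppose $R\le\bar R$, degrees are bounded, and $c\rho/\log c\to\infty$. The CHS class is learnable if and only if $s_1\to0$. In that case, any choice of $\lambda$ that minimizes (3.2) to within $1/c$ satisfies (4.1).*

## 5 Conclusion

When error distributions are unknown, limited mobility restricts the form of the shrinkage that can be learned. For regular rules on graphs satisfying Assumption 4.1, the restriction is exactly the cut condition, and minimizing the leave-out risk estimate attains the oracle loss within it. The results rely on independent errors. The asymptotic characterization does not cover rules of unbounded order, and we do not claim that the convergence rates are optimal.

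## Appendix: Proofs of Main Results

Constants $K<\infty$ and $\epsilon>0$ may change from line to line. They may depend on $k$, $M$, $p$, $\bar R$ and the bounds in (R1), but not on $c$ or $P$. Matrices indexed by a subset of $\mathcal E$ are padded with zeros.

### A.1 Error Decomposition and Proof of Theorem 3.1

Let $\mathcal N_D$ be the set of $v\in\Theta$ for which $Bv$ is supported on $D$. These are the vectors in $\Theta$ that are constant on the components of $\mathcal G\setminus D$. We use two facts.

**(F1)** Each $v\in\mathcal N_D$ is a combination of at most $|D|$ vectors $v^C$ with $C\subseteq D$, with coefficients bounded by $\|Bv\|$. To see this, contract the components and choose a spanning tree. Each tree edge determines a cut that contains no other tree edge, and $v$ is determined by the values of $Bv$ on the tree.

**(F2)** If $D$ is a union of cuts, each of its edges joins two different components. Number the components $0,1,\dots$ and subtract the teacher mean. This gives $w^D\in\mathcal N_D$ whose entries differ by at most $|D|$, with $|b_e'w^D|\ge1$ on $D$. For a cut we take $w^C=v^C$.

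Let $\Pi_D$ be the orthogonal projection on $\ker Q_{DD}=B\mathcal N_D$, and write $\Upsilon_D=Q_{DD}^\dagger$. Then
$$T_D=I-\Upsilon_DQ-\Pi_D .$$
For a family $(X_D)$, put $\nabla_DX=\sum_{A\subseteq D}(-1)^{|D\setminus A|}X_A$, so that $X_A=\sum_{D\subseteq A}\nabla_DX$. Define $\omega^D\in\mathcal N_D$ by $B\omega^D=(\nabla_D\Pi)B\theta$.

**Lemma A.1 (Decomposition).** *We have $\Gamma(f)-f'\beta=\psi'U-\mathcal B$, where*
$$\psi=\sum_D(\nabla_DT)'H'\Delta_Df,\qquad\mathcal B=\sum_D(\Delta_Df)'\omega^D .$$
*The coordinate $\psi_e$ does not depend on $y_e$. Also, $\nabla_D\Pi=0$ unless $D$ is a nonempty union of cuts.*

*Proof.* Since $QB=0$, we have $\hat\beta^{-A}=\beta-H\Pi_AB\theta+HT_AU$. Multiply by $f_A'$, sum over $A$, and use (3.1).

The same rearrangement gives $\psi=\sum_AT_A'H'f_A$. Column $e$ of $T_A$ is zero when $e\in A$, so $\psi_e$ involves only components $f_A$ with $e\notin A$.

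Finally, $\Pi_\emptyset=0$. If $e\in D$ lies in no cut contained in $D$, then (F1) gives $\Pi_A=\Pi_{A\setminus e}$ for all $A\subseteq D$, and the terms of $\nabla_D\Pi$ cancel in pairs. ∎

*Proof of Theorem 3.1.* An identity between expectations on $\mathcal P_0$ is affine in each $F_e$. It therefore extends to finitely supported signed $F_e$ of mass one and mean $b_e'\theta$, since each of these is an affine combination of two probability laws with that mean.

Fix $P\in\mathcal P_0$ and a union of cuts $D$. For $e\in D$, let $\kappa_e$ be a finitely supported signed measure with mass zero and mean $b_e'w^D$. Along the path $(\theta+tw^D,\,F_e+t\kappa_e)$, the integral of any function $h$ is a polynomial in $t$ of degree at most $|D|$. Its coefficient on $t^{|D|}$ is $\int h\,d\kappa_D\,dF_{D^c}$.

Because $b_e'w^D\ne0$, the permitted $\kappa_e$ span all finitely supported measures of mass zero. These include $F_e-\delta_0$, for which the integral equals $\mathbb E_P\Delta_Dh$. Hence:

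$(*)$ If this coefficient vanishes on every such path, then $\mathbb E_P\Delta_Dh=0$.

*(a) implies (b).* By (a), some $g$ satisfies $\mathbb Eg=\mathbb Ef'\beta$ on $\mathcal P_0$. With $D=C$, this reads $\int g=\int f'\theta+t\int f'v^C$ along the path. Compare the coefficients on $t^{|C|+1}$ and apply $(*)$ to $h=f'v^C$.

*(b) implies (c).* Let $D$ be a union of cuts and $C\subseteq D$ a cut. By (b), $h=(\Delta_Cf)'v^C$ integrates to zero along every path. Since $\Delta_D\Delta_C=\Delta_D$, $(*)$ gives $\mathbb E_P(\Delta_Df)'v^C=0$. By (F1) and Lemma A.1, $\mathbb E_P\mathcal B=0$. Also $\mathbb E_P\psi'U=0$, so the URE is unbiased on $\mathcal P_0$.

Now let $P$ be any model with integrable $f_D$. Then $\Gamma(f)-f'\beta$ is integrable, because $f_D$ and $\hat\beta^{-D}$ are independent. The mean of a random vector in $\mathbb R^2$ is a finite convex combination of its values on any set of probability one. By Fubini's theorem, we can therefore replace the $F_e$ one at a time by finitely supported laws, preserving the mean of $y_e$ and the expectation of $\Gamma(f)-f'\beta$. This expectation is thus zero.

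Clearly (c) implies (a). ∎

### A.2 Results on the Graph

We use standard facts on electrical networks (Lyons and Peres, 2016, Chapter 2).

- Effective resistance is a metric. It is at most one between adjacent nodes and does not increase when nodes are glued.
- Its reciprocal, the conductance, is the least energy $\|Bx\|^2$ of a $[0,1]$-valued potential that equals zero and one at the two terminals.
- A unit current has energy equal to the resistance and carries at most one unit on each edge.

*Proof of Lemma 4.1.* Part (ii) is immediate. Suppose the $n_0$-th smallest eigenvalue of $L$ is at least $\epsilon$. Let $x$ be the potential of a unit current between two nodes at resistance $R$. It ranges from $0$ to $R$, changes by at most one along each edge, and has energy $R$.

Split $[0,R]$ into $n_0$ intervals of length $\ell=R/n_0$ with midpoints $m_i$, and suppose $\ell>3$. The vectors $(\ell/2-1-|x-m_i|)_+$ have disjoint, nonadjacent supports and energy at most $R$. By connectedness, each has an entry of at least $(\ell-3)/2$. The Courant–Fischer theorem gives $\epsilon\le4R/(\ell-3)^2$, which bounds $R$. ∎

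From now on, Assumption 4.1 is in force.

**Lemma A.2 (Gap).** *If $|D|\le k$, the nonzero eigenvalues of $Q_{DD}$ lie in $[\gamma,1]$, where $\gamma=[1+k8^k(\bar R+1)]^{-1}$.*

*Proof.* Delete an edge, with endpoints $a_1,a_2$, such that the graph stays connected. Let $d$ be the new resistance metric. Gluing $a_1$ to $a_2$ makes the deleted edge irrelevant, so the resistance from any other node $a$ to the set $\{a_1,a_2\}$ is at most $R$.

The maximum of two potentials has at most the sum of their energies. The conductance from $a$ to this set is therefore at most $1/d(a,a_1)+1/d(a,a_2)$. So every node is within distance $2R$ of $a_1$ or of $a_2$. By connectedness, these two balls meet or are joined by an edge, and the new diameter is at most $8R+1$. Iterating, if $|A|\le k$ and $\mathcal G\setminus A$ is connected, its resistance diameter is at most $8^k(\bar R+1)$.

The columns of $Q$ indexed by $A$ are linearly independent exactly when $\mathcal N_A=\{0\}$, that is, when $\mathcal G\setminus A$ is connected. Choose a maximal such $A\subseteq D$, so that $|A|=\mathrm{rank}\,Q_{DD}$. The Woodbury identity gives
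$$Q_{AA}^{-1}=I+B_A(B_{A^c}'B_{A^c})^\dagger B_A',$$
where $B_A$ collects the rows in $A$. The second term is positive semidefinite, and its diagonal entries are resistances in $\mathcal G\setminus A$. Hence $\|Q_{AA}^{-1}\|\le1/\gamma$. Eigenvalue interlacing completes the proof. ∎

**Lemma A.3 (Summability).** *For $X\in\{\Upsilon,\Pi\}$ and each edge $e$,*
$$\sum_{D\ni e,\ |D|\le k}\|\nabla_DX\|^2\le K. \tag{A.1}$$
*Consequently, for any vectors $x_D\in\mathbb R^c$,*
$$\Big\|\sum_{|D|\le k}(\nabla_DT)'H'x_D\Big\|^2\le\frac K\rho\sum_{|D|\le k}\|x_D\|^2. \tag{A.2}$$

*Proof.* Fix a nonempty $D$. For a symmetric matrix $\Sigma$ of indeterminates indexed by $D$, put
$$\Psi(\zeta,\Sigma)=\sum_{A\subseteq D}(-1)^{|D\setminus A|}(\zeta I-\Sigma_{AA})^{-1}.$$
After multiplication by $\prod_{A\subseteq D}\det(\zeta I-\Sigma_{AA})$, its entries are polynomials in $(\zeta,\Sigma)$ that depend only on $|D|$.

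Suppose $\Sigma$ is block diagonal for a partition of $D$ into nonempty sets $D_1,D_2$. Each padded inverse is then a function of $A\cap D_1$ plus a function of $A\cap D_2$, so $\Psi=0$. Thus every monomial of these polynomials contains, for every such partition, a variable $\Sigma_{ee'}$ that crosses it. Its off-diagonal variables therefore include the edges of a tree with vertex set $D$.

By Lemma A.2, for every $A\subseteq D$, the matrix $2\pi i\,\Pi_A$ is the integral of $(\zeta I-Q_{AA})^{-1}$ around the circle $|\zeta|=\gamma/2$. Likewise, $2\pi i\,\Upsilon_A$ is the integral of $\zeta^{-1}(\zeta I-Q_{AA})^{-1}$ around the rectangle $[\gamma/2,2]\times[-1,1]$. On both contours, $\gamma/2\le|\zeta|\le3$ and each determinant has modulus at least $(\gamma/2)^k$. Since $|Q_{ee'}|\le1$, it follows that
$$\|\nabla_DX\|^2\le K\sum_{\text{trees }\mathcal T\text{ on }D}\ \prod_{\{e,e'\}\in\mathcal T}Q_{ee'}^2 .$$

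There are boundedly many tree shapes. For each shape, sum over the vertices other than the root $e$, starting from the leaves, and use $\sum_{e''}Q_{e'e''}^2=Q_{e'e'}\le1$. This proves (A.1).

As $\nabla_DX$ is supported on $D\times D$, (A.1) gives $\sum_{1\le|D|\le k}\|(\nabla_DX)z\|^2\le K\|z\|^2$ for every $z$. We have $\nabla_\emptyset T=I$, and $\nabla_DT=-(\nabla_D\Upsilon)Q-\nabla_D\Pi$ otherwise. By (2.1),
$$\sum_{|D|\le k}\|H(\nabla_DT)z\|^2\le K\|z\|^2/\rho .$$
Inequality (A.2) is the adjoint statement. ∎

Let $\mathcal D_k=\{D:|D|\le k,\ \nabla_D\Pi\ne0\}$. It contains every cut of size at most $k$, because $\nabla_C\Pi=\Pi_C\neq0$. A *disjoint family* is a collection of pairwise disjoint members of $\mathcal D_k$.

**Lemma A.4 (Counting).**

*(a) Each edge lies in at most $K$ members of $\mathcal D_k$, and $\mathcal D_k$ is a union of at most $K$ disjoint families.*

*(b) For a disjoint family $\mathcal I$ and any node $a$, $\sum_{D\in\mathcal I}|w_a^D|\le k^2\bar R$.*

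*(c) $cs_k/2\le\sum_{|C|\le k}\|v_b^C\|^2\le Kcs_k$. On $\mathcal P(M)$, $\sum_{|D|\le k}\|\omega_b^D\|^2\le Kcs_k$.*

*Proof.* (a) The matrix $\nabla_D\Pi$ is determined by the oriented graph obtained by contracting all edges outside $D$. There are finitely many such graphs with at most $k$ edges, so $\|\nabla_D\Pi\|\ge\epsilon$ on $\mathcal D_k$. Apply (A.1), and then color the sets greedily.

(b) Let $\iota$ be the unit current from $a$ to another node $a'$. If $w_a^D\ne w_{a'}^D$, then $D$ separates these nodes. Hence $\sum_{e\in D}|\iota_e|\ge1$ and $\sum_{e\in D}\iota_e^2\ge1/k$. Since $\|\iota\|^2\le\bar R$, this happens for at most $k\bar R$ members of $\mathcal I$. Thus $\sum_D|w_a^D-w_{a'}^D|\le k^2\bar R$. Average over teachers $a'$.

(c) By (a) and (b), $\sum_{|C|\le k}|v_j^C|\le K$. Since $v_j^C\ge1/2$ on $S_C$, each teacher lies in at most $K$ of these sets. Now (2.2) gives the first claim. The second follows from the first, (F1), part (a), and $\|B\omega^D\|\le2^kk^{1/2}M$. ∎

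### A.3 Perturbations of a Model

Fix $P\in\mathcal P(M)$ and write $\mu_e=b_e'\theta$, so that $|\mu_e|\le M$. With $x_e^\pm=3\mu_e/2\pm1$, define
$$G_e=\tfrac14\big(F_e+\delta_0+\delta_{x_e^+}+\delta_{x_e^-}\big),\qquad\kappa_e^0=\tfrac12\big(\delta_{x_e^+}-\delta_{x_e^-}\big),\qquad\kappa_e^1=F_e-\delta_0+(1-\mu_e)\kappa_e^0 .$$
The law $G_e$ has mean $\mu_e$. Both $\kappa_e^0$ and $\kappa^1_e$ have mass zero, mean one, and $G_e$-density bounded by $4M$.

Let $D\in\mathcal D_k$, $\sigma\in\{0,1\}^D$ and $|t|\le t_0:=1/(8kM)$. The *$(t,\sigma)$-perturbation at $D$* adds $tw^D$ to $\theta$ and, for $e\in D$, replaces $F_e$ by
$$G_e+t(b_e'w^D)\kappa_e^{\sigma_e}.$$
This law has the required mean, and its $G_e$-density lies in $[1/2,3/2]$. By Lemma A.4(b), perturbing any members of a disjoint family simultaneously gives a model in $\mathcal P(M')$, where
$$M':=4M+k^2\bar R .$$

**Lemma A.5 (One Perturbation).** *Let $h$ be integrable under these models, and let $D\in\mathcal D_k$.*

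*(a) For some $\sigma$, $\big|\int h\,d\kappa^\sigma_D\,dF_{D^c}\big|\ge\epsilon|\mathbb E_P\Delta_Dh|$.*

*(b) For some perturbation $\tilde P$ at $D$, $|\mathbb E_{\tilde P}h|\ge\epsilon|\mathbb E_P\Delta_Dh|$.*

*Proof.* Since $F_e-\delta_0=\kappa_e^1+(\mu_e-1)\kappa_e^0$, the number $\mathbb E_P\Delta_Dh$ is a combination of the integrals in (a) with bounded coefficients. This proves (a).

For that $\sigma$, the perturbed expectation is a polynomial in $t$ of degree at most $|D|$. Its coefficient on $t^{|D|}$ is the integral in (a) times $\prod_{e\in D}b_e'w^D$, a factor of modulus at least one. The coefficients of a polynomial of degree at most $k$ are bounded by $K$ times its maximum modulus on $[-t_0,t_0]$. ∎

Perturbations at different places can interfere, because a rule may depend on all outcomes. The next lemma controls this.

**Lemma A.6 (Many Perturbations).** *Let $\mathcal I$ be a disjoint family. For each $D\in\mathcal I$, fix a law $\tilde F_D$ for $Y_D$ and a scalar function $h_D$ of order $k$. For $\mathcal J\subseteq\mathcal I$, let $F_{\mathcal J}$ be the law that draws $Y_D$ from $\tilde F_D$ for $D\in\mathcal J$, and the other outcomes from $F$, all independently. Suppose each $h_D$ is a sum of functions of at most $k$ outcomes that are integrable under these laws. Then, for some $\mathcal J$,*
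$$\Big|\sum_{D\in\mathcal J}\int h_D\,dF_{\mathcal J}\Big|\ge\frac1{2(k+1)^2}\Big|\sum_{D\in\mathcal I}\int h_D\,dF_{\{D\}}\Big| .$$

*Proof.* Include each set in $\mathcal J$ independently with probability $\eta$. The integral of a function of $k$ outcomes depends on at most $k$ inclusion indicators. Hence
$$\Xi(\eta):=\mathbb E\sum_{D\in\mathcal J}\int h_D\,dF_{\mathcal J}=\eta\sum_{D\in\mathcal I}\mathbb E\int h_D\,dF_{\mathcal J\cup\{D\}}$$
is a polynomial of degree at most $k+1$, with $\Xi'(0)=\sum_{D\in\mathcal I}\int h_D\,dF_{\{D\}}$. Markov's inequality for polynomials (Borwein and Erdélyi, 1995) gives $|\Xi'(0)|\le2(k+1)^2\max_{[0,1]}|\Xi|$. At the maximizing $\eta$, some realization of the sum has modulus at least $|\Xi(\eta)|$. ∎

### A.4 Proof of Convergence and Optimality

*Proof of Theorem 4.1.* We bound the two terms in Lemma A.1.

**Step 1. The noise term.** Since $\psi_e$ is independent of $u_e$, we have $\mathbb E[u_e^2\psi_e^2]\le M^2\mathbb E\psi_e^2$.

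For $e\ne e'$, write $\psi_e=Z_{e'}\psi_e+\Delta_{e'}\psi_e$, and decompose $\psi_{e'}$ in the same way. Each term containing a $Z$ has an independent mean-zero factor. Thus
$$\mathbb E[u_eu_{e'}\psi_e\psi_{e'}]=\mathbb E[u_e(\Delta_{e'}\psi_e)\,u_{e'}(\Delta_e\psi_{e'})]\le\tfrac12M^2\,\mathbb E\big[(\Delta_{e'}\psi_e)^2+(\Delta_e\psi_{e'})^2\big].$$

Now $\Delta_e\psi=\sum_D(\nabla_DT)'H'\Delta_{D\cup e}f$, and each set $A$ arises as $D\cup e$ for $2|A|$ pairs $(D,e)$. By (A.2),
$$\mathbb E(\psi'U)^2\le M^2\Big(\mathbb E\|\psi\|^2+\sum_e\mathbb E\|\Delta_e\psi\|^2\Big)\le\frac K\rho\,\mathbb E\|\mathbf Df\|^2. \tag{A.3}$$
With (R1), this gives $c^{-1}\mathbb E|\psi'U|\le K(c\rho)^{-1/2}$.

**Step 2. Part (a).** By Cauchy–Schwarz and Lemma A.4(c),
$$|\mathcal B|\le K(cs_k)^{1/2}\|\mathbf Df\| . \tag{A.4}$$
This proves (a). Under (R2), the same lemma gives $\mathbb V[\mathcal B]\le Kc\,\|\mathbb V[\mathbf Df]\|=o(c^2)$, uniformly on $\mathcal P(M)$. It remains to bound $\mathbb E_P\mathcal B$.

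**Step 3. The bias.** By (F1), each $D\in\mathcal D_k$ contains a cut $C(D)$ such that, with $h_D=\pm(\Delta_{C(D)}f)'v^{C(D)}$,
$$|\mathbb E_P\mathcal B|\le K\sum_{D\in\mathcal D_k}|\mathbb E_P\Delta_Dh_D| .$$

Fix one of the disjoint families $\mathcal I$ of Lemma A.4(a). For each $D\in\mathcal I$, take the perturbation from Lemma A.5(b), and choose the sign of $h_D$ so that its perturbed expectation is nonnegative. Lemma A.6 provides $\mathcal J\subseteq\mathcal I$ with
$$\sum_{D\in\mathcal I}|\mathbb E_P\Delta_Dh_D|\le K\sum_{D\in\mathcal J}\Big|\int h_D\,dF_{\mathcal J}\Big|\le Kc\,\chi(f,M').$$
The last inequality holds because the cuts $C(D)$ are distinct and $F_{\mathcal J}$ is the law of a model in $\mathcal P(M')$. Summing over the families proves (b). ∎

*Proof of Theorem 4.2.* By the linearity of $\Gamma$ and the definition of the minimizer,
$$l(\hat\beta_m^{ure},\beta)-\min_{f\in\mathcal F_m}l(f,\beta)\le\frac{4m}c\max_{i\le m}\big|\Gamma(f^i)-(f^i)'\beta\big| .$$
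On $\mathcal P(m)$, the right side has expectation at most $\varepsilon_c(m):=2m\sum_{i\le m}\mathrm{err}(f^i,m)$. Theorem 4.1 gives $\varepsilon_c(m)\to0$ for each fixed $m$. Choose $m_c\to\infty$ so slowly that $\varepsilon_c(m_c)\to0$. For each $M$, eventually $\mathcal P(M)\subseteq\mathcal P(m_c)$. ∎

### A.5 Proof of Necessity

**Lemma A.7 (Examples).**

*(a) Window rules are regular. They satisfy the cut condition if no $W_j$ contains a cut $C$ with $j\in S_C$.*

*(b) Let $\mathcal I$ be a disjoint family of cuts. If the entries of $x$ and the functions $\tau_C$ are uniformly bounded, then $x+\sum_{C\in\mathcal I}v_b^C\tau_C(Y_C)$ is regular.*

*(c) If $p\ge2k$, rules $f_j=g_j(\hat\beta_j^{ls})$, where the $g_j$ are polynomials of degree $k$ with bounded coefficients, satisfy (R1).*

*Proof.* (a) The block of $\mathbf Df$ for teacher $j$ has at most $2^k$ nonzero entries, all bounded. Blocks with disjoint windows are independent. This gives (R1) and (R2).

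If $j\notin S_C$ and $|C|\le k$, then (2.1) and (2.2) give
$$|v_j^C|=|S_C|/c\le2\|HBv^C\|^2/c\le2k/(c\rho).$$
Hence $\chi(f,M)\le K/(c\rho)\to0$.

(b) The entries of the rule are bounded by Lemma A.4(b). For $D\ne\emptyset$, the interaction vanishes unless $D\subseteq C\in\mathcal I$, and then has norm at most $K\|v_b^C\|$. So (R1) follows from Lemma A.4(c).

For a test vector $(z_D)$, independence across cuts gives
$$\mathbb V\Big[\sum_Dz_D'\Delta_Df\Big]\le K\sum_{C\in\mathcal I}\sum_{D\subseteq C}(z_D'HBv^C)^2\le\frac K\rho\sum_D\|z_D\|^2,$$
because the vectors $Bv^C$ are orthogonal with squared length at most $k$. Since $1/\rho=o(c)$, (R2) holds.

(c) The interaction $\Delta_Df_j$ equals $\prod_{e\in D}H_{je}y_e$ times the average of $g_j^{(|D|)}(\hat\beta_j^{ls}-\sum_{e\in D}z_eH_{je}y_e)$ over $z\in[0,1]^D$. The argument has bounded $2k$-th moment by the Marcinkiewicz–Zygmund inequality. Hölder's inequality gives $\mathbb E(\Delta_Df_j)^2\le K\prod_{e\in D}H_{je}^2$. The sum over $D$ is at most $K\exp(\bar R)$. ∎

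*Proof of Theorem 4.3.* For some $M$, the number $\chi(f,M)$ is bounded away from zero along a subsequence. We work along it, and constants may depend on this lower bound.

**Step 1. Selecting cuts.** Choose $P=(\theta^0,F)\in\mathcal P(M)$ with $\sum_C|\mathbb E_P(\Delta_Cf)'v^C|\ge\epsilon c$. Only cuts of size at most $k$ contribute.

For each such cut, choose $\sigma$ by Lemma A.5(a) with $h=f'v^C$. For $e\in C$, let $\varphi_e=(b_e'v^C)\,d\kappa_e^{\sigma_e}/dG_e$, in a version bounded everywhere by $4M$. Put
$$h_C(y_{C^c})=\int f'v^C\prod_{e\in C}\varphi_e\ dG_C .$$
This function has order $k$, and $\sum_C|\int h_C\,dF|\ge\epsilon c$. By Lemma A.4(a) and the pigeonhole principle, there is a disjoint family $\mathcal I$ of cuts with a common size $q\le k$ and a common sign of $\int h_C\,dF$, such that
$$\Big|\sum_{C\in\mathcal I}\int h_C\,dF\Big|\ge\epsilon c. \tag{A.5}$$

**Step 2. Two priors.** Let $0<\xi\le t_0/2$. The constants below do not depend on $\xi$. Put $x_i=i\xi/q$ for $0\le i\le q$, and $x_{q+1}=t_0$. The divided-difference weights $\varpi_i=\prod_{l\ne i}(x_i-x_l)^{-1}$ satisfy
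$$\sum_i\varpi_ix_i^n=0\quad(0\le n\le q),\qquad\sum_i\varpi_ix_i^{q+1}=1 .$$
Moreover, $\varpi_{q+1}>0$ and $|\varpi_i|\le K\xi^{-q}$.

Let $\pi_0$ be uniform on $\{x_0,\dots,x_q\}$, and let $\pi_1=\pi_0+\epsilon_0\xi^q\sum_i\varpi_i\delta_{x_i}$. For a small constant $\epsilon_0$, this is a probability law. The two priors share their first $q$ moments, and their next moments differ by $\epsilon_0\xi^q$.

**Step 3. Observational equivalence.** Let $\mathcal J\subseteq\mathcal I$ and $\ell\in\{0,1\}$. Mixture $\ell$ draws $t_C\sim\pi_\ell$ independently for $C\in\mathcal J$ and applies the $(t_C,\sigma)$-perturbations. All resulting models lie in $\mathcal P(M')$.

The blocks $Y_C$ are independent, with $G_C$-density
$$\bar p_C=\int\prod_{e\in C}(1+t\varphi_e)\,d\pi_\ell(t)\ge2^{-q}.$$
The integrand has degree $q$ in $t$, so $\bar p_C$ does not depend on $\ell$. Both mixtures therefore give the data the same law, $F_{\mathcal J}$.

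The posterior mean of $\beta$ is
$$\bar\beta^\ell=\theta^0_b+\sum_{C\in\mathcal J}v_b^C\tau_C^\ell,\qquad\tau_C^\ell=\frac1{\bar p_C}\int t\prod_{e\in C}(1+t\varphi_e)\,d\pi_\ell(t).$$
By Step 2,
$$\tau_C^1-\tau_C^0=\epsilon_0\xi^q\,\frac{\prod_{e\in C}\varphi_e}{\bar p_C}.$$

Write $\langle x,z\rangle=c^{-1}\int x'z\,dF_{\mathcal J}$, with norm $\|\cdot\|_*$, and put $\nu=\bar\beta^1-\bar\beta^0$. Then
$$\langle f,\nu\rangle=\frac{\epsilon_0\xi^q}c\sum_{C\in\mathcal J}\int h_C\,dF_{\mathcal J}.$$
As $h_C$ does not depend on $y_C$, we have $\int h_C\,dF_{\{C\}}=\int h_C\,dF$. Choose $\mathcal J$ by Lemma A.6. Then (A.5), Lemma A.4(b) and (R1) give, respectively,
$$|\langle f,\nu\rangle|\ge\epsilon\xi^q,\qquad\|\nu\|_*\le K\xi^q,\qquad\|f\|_*\le K. \tag{A.6}$$

The expectations of $f'\beta/c$ under the two mixtures differ by $\langle f,\nu\rangle$, while every statistic has the same law under both. For fixed $\xi$, this proves (a).

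**Step 4. The rule $g$.** We can write $\tau_C^0=\xi\,\Phi\big((\xi\varphi_e)_{e\in C}\big)$, where
$$\Phi(z)=\frac{\sum_{i=0}^q(i/q)\prod_e(1+iz_e/q)}{\sum_{i=0}^q\prod_e(1+iz_e/q)}$$
is smooth on $[-1/2,1/2]^q$. Taking one difference in each coordinate gives $|\Delta_C\tau_C^0|\le K\xi^{q+1}$. Define
$$g=\theta_b^0+\sum_{C\in\mathcal J}v_b^C\,(\tau_C^0-\Delta_C\tau_C^0),$$
and set $g=0$ off the subsequence.

This rule is regular by Lemma A.7(b). Each of its components depends on a proper subset of a cut, and such a subset contains no cut. So $g$ has order $k-1$ and no interaction across any cut, and $g\in\mathcal C$. By Lemma A.4(b), $z_0:=g-\bar\beta^0$ satisfies
$$\|z_0\|_*\le K\xi^{q+1}. \tag{A.7}$$

**Step 5. The regret.** Suppose the supremum in (b) is at most $\varepsilon\ge0$ for some estimator $\hat\beta$, and put $z=\hat\beta-\bar\beta^0$. Under either mixture, the Bayes risk of an estimator is a constant plus its squared distance to the posterior mean. Comparing with $g$ under mixture 0 and with $g+tf$ under mixture 1 gives
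$$\|z\|_*^2\le\|z_0\|_*^2+\varepsilon,\qquad\|z-\nu\|_*^2\le\|z_0+tf-\nu\|_*^2+\varepsilon .$$

Expand the second inequality and insert $\|z\|_*\le\|z_0\|_*+\varepsilon^{1/2}$:
$$2t\langle f,\nu\rangle-2t^2\|f\|_*^2\le4\|\nu\|_*\|z_0\|_*+2\|z_0\|_*^2+2\|\nu\|_*\varepsilon^{1/2}+\varepsilon .$$

Take $t=\pm\epsilon_1\xi^q$, with the sign of $\langle f,\nu\rangle$ and a small constant $\epsilon_1$. By (A.6) and (A.7),
$$\epsilon\xi^{2q}\le K\big(\xi^{2q+1}+\xi^q\varepsilon^{1/2}+\varepsilon\big).$$
Fix $\xi$ so that $K\xi\le\epsilon/2$. Then $\varepsilon$ is bounded below by a positive constant. Along a further subsequence, $q$ and the sign of $t$ do not vary, so $t$ is a constant. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.1.* If $s_k\to0$, apply Theorem 4.2.

Otherwise, Lemma A.4 gives, along a subsequence, a disjoint family $\mathcal I$ of cuts with $\sum_{C\in\mathcal I}\|v_b^C\|^2\ge\epsilon c$. The rule
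$$f=\sum_{C\in\mathcal I}v_b^C\prod_{e\in C}1\{y_e\ne0\}$$
is regular of order $k$ by Lemma A.7(b). When the outcomes are independent random signs, $(\Delta_Cf)'v^C=\|v_b^C\|^2$ for $C\in\mathcal I$. So $f$ violates the cut condition. Theorem 4.3 gives two regular rules of order $k$ that form a class that is not learnable. ∎

*Proof of Corollary 4.2.* Use the rules $f_j=g(Y_{W_{j\ell}})$, where $\ell\le n$ and $g$ ranges over a countable, uniformly dense set of continuous functions with compact support. They belong to $\mathcal C$ by Lemma A.7(a).

Any fixed sum of such rules eventually lies in $\mathcal F_{m_c}$. Its risk converges to $\mathbb E(\beta^*-\sum_\ell g_\ell(X_\ell))^2$, by weak convergence and boundedness. Apply Theorem 4.2 and note that these functions are dense in $L^2$ of the law of $X_\ell$. ∎

*Proof of Corollary 4.3.* Bounded degrees give $r\le Kc$ and $\|L\|\le K$.

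**Step 1. Covering the class.** We show that $\sup_\lambda\|S_\lambda\|\le K$, and that the matrices $\mathcal R_bS_\lambda$ have an $\varepsilon$-net in operator norm with at most $K_\varepsilon\log c$ elements.

Let $\bar\lambda=\max(\lambda_a,\lambda_b)$. Each node $a$ on the side with the smaller precision has a neighbor $a'$ on the other side, and $x_a^2\le2x_{a'}^2+2(x_a-x_{a'})^2$. Since degrees are bounded and $\Lambda^*\succeq(1-\bar\phi)\Lambda$,
$$L+\Lambda^*\succeq\epsilon\big(\min(1,\bar\lambda)I+\Lambda\big).$$

*Large precisions.* For $\bar\lambda\ge1$, put $\Omega_1=(I+\Lambda)^{-1/2}$ and $\Omega_2=\Omega_1\Lambda^{1/2}$. Then
$$S_\lambda=\Omega_1\big[\Omega_1L\Omega_1+\Omega_2(I-\phi\mathcal A)\Omega_2\big]^{-1}\Omega_1L,$$
and the bracket is at least $\epsilon I$. So $S_\lambda$ is bounded, and it is Lipschitz in $\phi$ and the four bounded diagonal values of $\Omega_1,\Omega_2$.

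*Dyadic ranges.* For $\bar\lambda\in[2^{-i-1},2^{-i}]$ with $i\ge0$, write
$$S_\lambda=I-(2^iL+2^i\Lambda^*)^{-1}2^i\Lambda^* .$$
The inverse has norm at most $K$. So $S_\lambda$ is bounded, and it is Lipschitz in $((2^i\lambda_a)^{1/2},(2^i\lambda_b)^{1/2},\phi)$, uniformly in $i$.

*Small precisions.* Since $\mathcal R_b=\mathcal R_bL^\dagger L$ and $\|L^\dagger\|\le(r+c)\bar R$,
$$\|\mathcal R_b(I-S_\lambda)\|=\|\mathcal R_bL^\dagger S_\lambda'\Lambda^*\|\le Kc\bar\lambda .$$
Thus one net point covers all $\bar\lambda\le\varepsilon/(Kc)$, and only $O(\log(c/\varepsilon))$ dyadic ranges remain.

**Step 2. Sufficiency.** The error $\Gamma(f)-f'\beta$ is affine in $\mu$, so it suffices to take $\mu=\pm\bar\mu$. For a matrix $S$, let $f_S=S(\hat\theta^{ls}-\theta_\mu)$. Then $\|\mathbf Df_S\|\le\|S\|V$, where $V=\|\mathbf D(\hat\theta^{ls}-\theta_\mu)\|$ satisfies $\mathbb EV^2\le Kc$.

For rules of order one,
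$$\Gamma(f)-f'\beta=f'(\hat\beta^{ls}-\beta)+\sum_e(\Delta_ef)'(\hat\beta^{-e}-\hat\beta^{ls}).$$
The difference $\hat\beta^{-e}-\hat\beta^{ls}$ equals $-H_ey_e$ for a bridge and $-H_e(QU)_e/Q_{ee}$ otherwise. By Lemma A.2, its second moment is at most $K\|H_e\|^2$. Cauchy–Schwarz and (2.1) now give
$$\mathbb E\sup_{\|S\|\le\varepsilon}|\Gamma(f_S)-f_S'\beta|\le K\varepsilon c .$$

On the net, we sum (A.3) over the net points and use (A.4) pathwise. Together these bounds give
$$\frac1c\,\mathbb E\sup_\lambda\big|\Gamma(\hat\beta(\lambda))-\hat\beta(\lambda)'\beta\big|\le K\varepsilon+K_\varepsilon\Big(\frac{\log c}{c\rho}\Big)^{1/2}+Ks_1^{1/2}.$$
If $s_1\to0$, let $c\to\infty$ and then $\varepsilon\to0$. The URE converges uniformly to the relative loss, and (4.1) follows as in Theorem 4.2.

**Step 3. Necessity.** Draw an independent random sign $t_e$ for each bridge, and put $\tilde\theta=\sum_et_ev^{\{e\}}$ and $Y=B\tilde\theta$. The entries of $\tilde\theta$ are bounded by Lemma A.4(b).

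These data arise from $\theta=0$ with independent errors on the bridges. They also arise from $\theta=\tilde\theta$ with no errors. Both the zero rule and LS are limits of the CHS class, so the oracle loss is zero in both cases. For any estimator, the average of the two expected losses is at least
$$\frac1{4c}\,\mathbb E\|\tilde\theta_b\|^2=\frac1{4c}\sum_{\text{bridges }e}\|v_b^{\{e\}}\|^2\ge\frac{s_1}8 .$$
Hence the class is not learnable unless $s_1\to0$. ∎
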